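# KOLMOGOROV WIDTHS AND THE CONGRUENCE GUARANTEED BY ORTHOGONAL ROTATION

Claude

*Autonomous unpublished manuscript*

Orthogonal congruence rotation makes the columns of a loading matrix as nearly proportional as possible to those of a target. The outcome depends on the column space of the loading matrix and on the importances of the dimensions within that space. The present paper asks how much congruence is guaranteed by the column space alone, for loading matrices of full column rank. For every target, it is proven that the best guarantee for the $m$-th largest congruence is exactly the Kolmogorov $(m-1)$-width of the projected target columns. A finite sequence of ridge regressions attains it. The widths also determine the guarantee for the sum of congruences, up to absolute constant factors. For a target with independent, uniformly oriented columns, the expected maximal sum always exceeds two thirds of the value for oblique rotation. Finally, any $p$ matrices with the same column space can be rotated to a mean congruence above $\frac12-\frac1{2(p-1)}$. Neither $\frac23$ nor $\frac12$ can be replaced by a larger constant.

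Key words: factor matching, congruence, Procrustes rotation, chance level, Kolmogorov width.

---

Whether a factor has been replicated is usually judged after rotation. A loading matrix $A$ $(n\times r)$ is rotated by an orthonormal matrix $T$ $(r\times r)$ towards a target $B$ $(n\times r)$, and corresponding columns are compared by Tucker's coefficient of congruence, $\phi(x,y)=x'y/(\|x\|\|y\|)$. Values from .85 are taken to indicate fair similarity, and values above .95 equality (Lorenzo-Seva & ten Berge, 2006). Because Procrustes rotation (Green, 1952; Cliff, 1966) does not optimize these coefficients, Brokken (1983) introduced the criterion

$$
\mathrm f(T)=\sum_{l=1}^r\phi(At_l,b_l), \tag{1}
$$

in which $t_l$ and $b_l$ are the columns of $T$ and $B$. Kiers and Groenen (1996) derived an algorithm that increases (1) monotonically. In their simulations, widely differing importances of the factors made the Procrustes rotation a poorer start and slowed down the algorithm.

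That finding suggests a question about the criterion itself. How far can unequal importances depress the congruence of the *best* rotation? Whatever remains in the worst case is obtained from the column space alone, and is therefore no evidence that the two solutions have corresponding factors within their spaces.

It has long been known that rotation to a target capitalizes on chance (Horn, 1967). The effect on congruence has mainly been studied by simulation (Korth & Tucker, 1975; Paunonen, 1997). Analytical results are available when the importances play no role. For oblique rotation, each target column is simply regressed on $A$ (Mosier, 1939). For $A'A=I$, maximizing (1) is a Procrustes problem, and Fulton, Fulton, Sharma, and Tomic (2026) have bounded the best value of the smallest congruence in an equivalent decorrelation setting. For orthogonal rotation with arbitrary importances, no sharp guarantees seem to have been given.

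Throughout, loading matrices have rank $r$, target columns are scaled to unit length, and rotations include reflections. Let $\mathcal S$ be an $r$-dimensional subspace of $\mathbb R^n$. The symbol $\inf_A$ refers to all $n\times r$ matrices with column space $\mathcal S$, and $P_V$ is the orthogonal projector on a subspace $V$. Define

$$
d_m=\min_{V\subseteq\mathcal S,\ \dim V=r-m+1}\ \max_l\|P_Vb_l\|,\qquad m=1,\ldots,r. \tag{2}
$$

Then $d_1\ge\cdots\ge d_r$, and $d_m$ is the smallest maximal error with which a subspace of dimension $m-1$ can approximate the vectors $P_{\mathcal S}b_l$. This is their Kolmogorov $(m-1)$-width (Pinkus, 1985). The main purpose of the present paper is to prove that

$$
\inf_A\ \max_T\ \phi_{(m)}=d_m, \tag{3}
$$

where $\phi_{(m)}$ is the $m$-th largest term of (1).

The first section collects the lemmas. The next three sections treat a fixed target, a random target, and the simultaneous rotation of several matrices. The rotation behind (3) is then summarized schematically, and the guarantees are compared with what Procrustes rotation achieves.

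## Some Lemmas for Establishing the Bounds

For $x=At$ and $y=A\tilde t$, define $\langle x,y\rangle_A=t'\tilde t$. This is an inner product on $\mathcal S$, in which the columns of $AT$ are orthonormal. Norms and projections always refer to the ordinary inner product. Note that $\phi(P_Vb,b)=\|P_Vb\|$ for a unit vector $b$ with $P_Vb\ne0$.

*Lemma 1.* Let $V_1=\mathcal S$. For $j=1,\ldots,m$, choose a nonzero $x_j\in V_j$ and put

$$
V_{j+1}=\{y\in V_j:\langle x_j,y\rangle_A=0\}. \tag{4}
$$

Then $\dim V_j=r-j+1$. For any distinct $l_1,\ldots,l_m$, there is an orthonormal $T$ such that each $At_{l_j}$ is a positive multiple of $x_j$ and the other terms of (1) are nonnegative.

*Proof.* Each step imposes one nontrivial linear constraint. The coefficient vectors $(A'A)^{-1}A'x_j$ are mutually orthogonal. Normalize them, complete them to an orthonormal basis, and reflect the added vectors where necessary. □

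It is tempting to make each $x_j$ as congruent as possible with its target, but this can ruin later columns. If $B=I_2$ and $A$ has columns $(1,0)'$ and $(1,\delta)'$, with $\delta>0$ small, a perfect first congruence forces the second below $\delta$. The next lemma gives a better choice. It settles for a prescribed congruence $c$, and in return ensures that the same target can no longer reach $c$ in the remaining space.

*Lemma 2.* Let $V\subseteq\mathcal S$, $\|b\|=1$, and $0<c\le\|P_Vb\|$. Let $x$ minimize $\langle x,x\rangle_A$ over

$$
K=\{y\in V: b'y=1,\ \|y\|\le 1/c\},
$$

and let $V^-=\{y\in V:\langle x,y\rangle_A=0\}$. Then

$$
\phi(x,b)\ge c\qquad\text{and}\qquad\|P_{V^-}b\|<c. \tag{5}
$$

*Proof.* The set $K$ is compact and convex, and contains $P_Vb/\|P_Vb\|^2$. Hence $x$ exists, and $\phi(x,b)=1/\|x\|\ge c$. For every $y\in K$, minimality along the segment from $x$ to $y$ gives $\langle x,y\rangle_A\ge\langle x,x\rangle_A>0$. So $K$ and $V^-$ are disjoint. If $\|P_{V^-}b\|\ge c$, the vector $P_{V^-}b/\|P_{V^-}b\|^2$ would belong to both. □

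All upper bounds will come from the following matrices.

*Lemma 3.* Let $v_1,\ldots,v_r$ be an orthonormal basis of $\mathcal S$, let $U_k$ be the span of $v_1,\ldots,v_k$, and let $A=(\delta v_1,\delta^2v_2,\ldots,\delta^rv_r)$ with $0<\delta<1$. For every orthonormal $T$ there is a permutation $k(1),\ldots,k(r)$ of $1,\ldots,r$ such that, for all $l$ and all unit vectors $b$,

$$
\phi(At_l,b)\le\|P_{U_{k(l)}}b\|+r\delta. \tag{6}
$$

*Proof.* The matrix with elements $t_{kl}^2$ is doubly stochastic. By the theorems of Birkhoff and Carathéodory, it is a convex combination of at most $r^2$ permutation matrices. The one with the largest weight gives $|t_{k(l),l}|\ge1/r$ for all $l$. Writing $k=k(l)$, we have $\|At_l\|\ge\delta^k/r$, whereas the component of $At_l$ orthogonal to $U_k$ has length at most $\delta^{k+1}$. Splitting $At_l$ into this component and the one in $U_k$ yields (6). □

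Let $\gamma_k=\sqrt2\,\Gamma(\frac{k+1}2)/\Gamma(\frac k2)$, the expected length of a standard normal vector of order $k$.

*Lemma 4.* For all positive integers $k$ and $r$,

$$
k-\tfrac12<\gamma_k^2\le k,\qquad \sum_{k=1}^r\gamma_k>\tfrac23\,r\gamma_r. \tag{7}
$$

*Proof.* The sequence $\gamma_k$ increases and $\gamma_k\gamma_{k+1}=k$, so $k-1\le\gamma_k^2\le k$. Hence $q_k=\gamma_k^2/(k-\frac12)$ tends to 1. From $\gamma_{k+2}=\gamma_k(k+1)/k$ we obtain

$$
\frac{q_{k+2}}{q_k}=\frac{2k^3+3k^2-1}{2k^3+3k^2}<1,
$$

so $q_k>1$. It follows that $(2r-1)\gamma_{r+1}=(2r-1)r/\gamma_r<2r\gamma_r$, that is, $\frac23(r+1)\gamma_{r+1}<\frac23r\gamma_r+\gamma_{r+1}$. The bound on the sum now follows by induction from $r=1$. □

*Lemma 5.* Let $z$ be uniformly distributed on the unit sphere in $\mathbb R^n$, let $\dim U_k=k$ for $k=1,\ldots,r$, and define

$$
\mathrm h(z)=\max_{k\le r}\big(\|P_{U_k}z\|-\gamma_k/\gamma_n\big). \tag{8}
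$$

Then $\mathrm E\|P_{U_k}z\|=\gamma_k/\gamma_n$ and $\mathrm E\,\mathrm h(z)\le(2\log r)^{1/2}/\gamma_n$.

*Proof.* Write $z=g/\|g\|$ with $g$ standard normal, and let $Y_k=\|P_{U_k}g\|-\gamma_k$. Because $z$ and $\|g\|$ are independent, $\mathrm E(Y_k\mid z)=\gamma_n\|P_{U_k}z\|-\gamma_k$. This gives the first statement, and also $\gamma_n\mathrm E\,\mathrm h(z)\le\mathrm E\max_kY_k$.

A centered 1-Lipschitz function $Y$ of $g$ satisfies $\mathrm Ee^{\theta Y}\le e^{\theta^2/2}$ (Boucheron, Lugosi, & Massart, 2013, Theorem 5.5). By Jensen's inequality, $\mathrm E\max_kY_k\le\theta^{-1}\log r+\theta/2$ for all $\theta>0$. The infimum over $\theta$ is $(2\log r)^{1/2}$. □

## Guaranteed Congruence With a Fixed Target

*Theorem 1.* For every $\mathcal S$, $B$, and $m$, equation (3) holds. In particular, for $c>0$, the number of congruences that can be made at least $c$ for every $A$ with column space $\mathcal S$ is exactly the number of widths $d_m$ that are at least $c$.

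*Proof.* Fix $A$ and $c>0$, and build the sequence (4) as follows. As long as some $l$ has $\|P_{V_j}b_l\|\ge c$, call it $l_j$ and obtain $x_j$ from Lemma 2. By (5), $\phi(x_j,b_{l_j})\ge c$, and $b_{l_j}$ has a projection shorter than $c$ on all later subspaces. Hence no target is chosen twice.

If $c\le d_m$ and $j\le m$, then $\dim V_j=r-j+1$ and (2) give $\max_l\|P_{V_j}b_l\|\ge d_j\ge c$. So at least $m$ steps are made, and Lemma 1 supplies a rotation with $\phi_{(m)}\ge c$. Taking $c=d_m$ proves $\max_T\phi_{(m)}\ge d_m$. If $d_m=0$, reflections suffice.

Conversely, choose the basis in Lemma 3 such that $U_{r-m+1}$ attains the minimum in (2). For every $T$, the $r-m+1$ columns with $k(l)\le r-m+1$ have congruences of at most $d_m+r\delta$. Hence $\phi_{(m)}\le d_m+r\delta$, and $\delta$ is arbitrary. □

When $A'A=I$, the lower bound amounts to the familiar fact that the residuals of pivoted Gram-Schmidt orthogonalization dominate the widths (see Binev et al., 2011). Lemma 2 is what extends it to every $A$.

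The widths can be bounded by a classical averaging argument, which is exact for orthonormal vectors (see Pinkus, 1985). This gives the following explicit guarantees.

*Corollary.* Let $\lambda_1\ge\cdots\ge\lambda_r$ be the eigenvalues of $B'P_{\mathcal S}B$. For each $m$, every $A$ with column space $\mathcal S$ has a rotation with

$$
\phi_{(m)}\ge\big((\lambda_m+\cdots+\lambda_r)/r\big)^{1/2}. \tag{9}
$$

If the columns of $B$ form an orthonormal basis of $\mathcal S$, then $d_m^2=(r-m+1)/r$. For $0<c\le1$, the guaranteed number of congruences of at least $c$ is then exactly $\lfloor(1-c^2)r\rfloor+1$.

*Proof.* As an operator on $\mathcal S$, $P_{\mathcal S}BB'P_{\mathcal S}$ has eigenvalues $\lambda_1,\ldots,\lambda_r$. For $V$ as in (2), Ky Fan's principle gives $\sum_l\|P_Vb_l\|^2=\operatorname{tr}P_VBB'\ge\lambda_m+\cdots+\lambda_r$. The largest term is at least the mean, which proves (9).

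In the orthonormal case all $\lambda_j=1$, and we may regard the $b_l$ as coordinate vectors. The real Fourier basis consists of the constant vector, then $\lfloor(r-1)/2\rfloor$ cosine-sine pairs, and finally, for even $r$, the alternating vector. The constant vector contributes $1/r$ to the squared projection of each $b_l$, and each pair contributes $2/r$. So for each $k<r$ these yield a $k$-dimensional $V$ with $\|P_Vb_l\|^2=k/r$ for all $l$. For $k=r$, take $V=\mathcal S$. □

For instance, with an orthonormal target spanning the same space as $A$, more than half of the congruences can always be made at least .70. With four factors, two can always be made "fairly similar".

The rotation in Theorem 1 depends on $m$, so the bounds cannot simply be added. Nevertheless, the sum of the widths has the right order of magnitude.

*Theorem 2.* Let $\mathrm f_*=\inf_A\max_T\mathrm f(T)$. For every $\mathcal S$ and $B$,

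$$
\tfrac12\sum_{m=1}^r d_m\le \mathrm f_*\le4\sum_{m=1}^r d_m. \tag{10}
$$

If $r\ge2$ and the columns of $B$ form an orthonormal basis of $\mathcal S$, then

$$
.46\,(r-1)\le \mathrm f_*\le\tfrac23r+2. \tag{11}
$$

*Proof.* The upper bounds are proven in the Appendix. For the lower bound in (10), consider step $j$ of (4), where $2j-1\le r$ and $d_{2j-1}>0$. Let $V$ consist of the vectors in $V_j$ orthogonal to the $j-1$ targets already used. Then $\dim V\ge r-2j+2$, so some $l$ has $\|P_Vb_l\|\ge d_{2j-1}$. This target is unused, and we take $x_j=P_Vb_l$. Lemma 1 gives $\mathrm f(T)\ge d_1+d_3+\cdots\ge\frac12\sum_md_m$.

For (11), define $a_k=1-\sum_{i=k}^{r-1}1/i$, so that $a_r=1$. Downward induction on $k$ shows that

$$
\sum_{i=k+1}^ra_i=k(1-a_k). \tag{12}
$$

When the current subspace $V$ in (4) has dimension $k$, and $a_k>0$, we apply Lemma 2 with $c^2=a_k$ to an unused target. To see that this is possible, note that $\sum_l\|P_Vb_l\|^2=k$. By (5) and (12), the used targets contribute at most $k(1-a_k)$ to this sum. Hence one of the $k$ unused targets contributes at least $a_k$.

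The resulting rotation has $\mathrm f(T)\ge\sum_k\max(a_k,0)^{1/2}$. For $k\ge2$ we have $a_k\ge1+\log\frac{k-1}{r-1}$, and comparison with an integral gives

$$
\mathrm f(T)\ge(r-1)\int_{1/e}^1(1+\log x)^{1/2}dx=\frac{r-1}{e}\sum_{i=0}^\infty\frac1{i!\,(i+\frac32)}.
$$

The first five terms of the series already make this larger than $.46(r-1)$. □

## Guaranteed Congruence With a Random Target

For a target that is pure noise, the best constant for the sum can be determined. The natural benchmark is the value for oblique rotation, $\mathrm f_{\rm obl}=\sum_l\|P_{\mathcal S}b_l\|$, which (1) can never exceed.

*Theorem 3.* Let $A$ be fixed, and let $b_1,\ldots,b_r$ be independent and uniformly distributed on the unit sphere in $\mathbb R^n$. There is a rotation, depending on $B$, whose congruences $\phi_1,\ldots,\phi_r$ are nonnegative and independent, with

$$
\phi_l^2\sim\mathrm{Beta}\big(\tfrac{r-l+1}2,\tfrac{n-r+l-1}2\big), \tag{13}
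$$

where a second parameter of zero means that $\phi_l=1$. Consequently,

$$
\mathrm E\max_T\mathrm f(T)\ \ge\ \gamma_n^{-1}\sum_{k=1}^r\gamma_k\ >\ \tfrac23\,\mathrm E\,\mathrm f_{\rm obl}. \tag{14}
$$

Moreover, $\inf_A\mathrm E\max_T\mathrm f(T)/\mathrm E\,\mathrm f_{\rm obl}$ tends to $\frac23$ as $r\to\infty$, uniformly in $n\ge r$.

*Proof.* In (4), take $x_l=P_{V_l}b_l$, which is nonzero with probability one. Then $\phi_l=\|P_{V_l}b_l\|$. The subspace $V_l$ has dimension $r-l+1$ and is determined by $b_1,\ldots,b_{l-1}$. Given these vectors, $\phi_l^2$ therefore has the distribution (13), which does not depend on them. This proves the first statement. By Lemma 5, $\mathrm E\phi_l=\gamma_{r-l+1}/\gamma_n$ and $\mathrm E\,\mathrm f_{\rm obl}=r\gamma_r/\gamma_n$, so (14) follows from Lemma 4.

For the matrix in Lemma 3, every $T$ satisfies

$$
\mathrm f(T)\le\gamma_n^{-1}\sum_k\gamma_k+\sum_l\mathrm h(b_l)+r^2\delta .
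$$

Take expectations and let $\delta\to0$. By Lemmas 4 and 5,

$$
\inf_A\frac{\mathrm E\max_T\mathrm f(T)}{\mathrm E\,\mathrm f_{\rm obl}}\le\frac{\frac23(r+1)^{3/2}+r(2\log r)^{1/2}}{r(r-\frac12)^{1/2}},
$$

and the right-hand side tends to $\frac23$. □

For $A'A=I$, (13) is essentially Bartlett's (1933) decomposition. Because it holds for every $A$, it provides an exact test against a uniformly oriented target, with critical values that depend on $n$ and $r$ only.

The construction also applies to the sum of squared congruences of Koschat and Swayne (1991). Suppose only that the $b_l$ are independent with $\mathrm Eb_lb_l'=I/n$, and choose any nonzero $x_l\in V_l$ when the projection vanishes. Then $\mathrm E\sum_l\phi_l^2=r(r+1)/(2n)$, which is more than half of the oblique value $r^2/n$.

## Guaranteed Congruence Among Several Matrices

Brokken (1985) considered rotating $p\ge2$ matrices $A_1,\ldots,A_p$ simultaneously (see also Kiers & Groenen, 1996, Equation 24). Let $u_{il}$ be the $l$-th column of $A_iT_i$, scaled to unit length, and let $\bar F$ be the mean of the congruences $u_{il}'u_{jl}$ over all $l$ and all $i<j$. With $\bar u_l=p^{-1}\sum_iu_{il}$, we have

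$$
G\equiv\frac1r\sum_{l=1}^r\|\bar u_l\|^2=\frac{1+(p-1)\bar F}{p}. \tag{15}
$$

Although this problem involves no chance, a bound is obtained by rotating all matrices towards one random target.

*Theorem 4.* Let $A_1,\ldots,A_p$ have rank $r$, and let all their columns lie in one subspace of dimension $s$. Then there are rotations with

$$
\bar F>\frac r{2s}-\frac1{p-1}\Big(1-\frac r{2s}\Big). \tag{16}
$$

Conversely, for given $r\le s$ and $\varepsilon>0$, and all sufficiently large $p$, there are such matrices for which all rotations give

$$
\bar F\le\frac{\big((\frac{r+1}2)^{1/2}+(2\log r)^{1/2}\big)^2}{s-\frac12}+\varepsilon. \tag{17}
$$

*Proof.* Draw $b_1,\ldots,b_r$ independently and uniformly from the unit sphere of the $s$-dimensional subspace. Rotate each $A_i$ towards this target as in Theorem 3, with $s$ in the role of $n$. Then $\mathrm E\|\bar u_l\|\ge\mathrm E\,\bar u_l'b_l=\gamma_{r-l+1}/\gamma_s$. By Jensen's inequality and (7),

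$$
\mathrm EG\ge\frac1r\sum_{k=1}^r\frac{\gamma_k^2}{\gamma_s^2}>\frac1{rs}\sum_{k=1}^r\big(k-\tfrac12\big)=\frac r{2s}.
$$

Hence some target gives $G>r/(2s)$, which by (15) is (16). The converse is proven in the Appendix. □

The fraction in (17) is asymptotic to $r/(2s)$ as $r\to\infty$. In particular, for a common column space $(s=r)$, the constant $\frac12$ in (16) cannot be raised.

For $p=2$, the bound (16) is uninformative, but there is an exact counterpart of Theorem 1. For equal column spaces it reduces to the rotation to proportional profiles of Cattell and Cattell (1955).

*Theorem 5.* Let $\rho_1\ge\cdots\ge\rho_r$ be the cosines of the principal angles between two $r$-dimensional subspaces, and let $\phi_{(m)}$ be the $m$-th largest congruence between corresponding columns of $A_1T_1$ and $A_2T_2$. The infimum of $\max_{T_1,T_2}\phi_{(m)}$, over all $A_1$ and $A_2$ with these column spaces, is $\rho_m$.

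*Proof.* Choose orthonormal bases $y_k$ and $z_k$ of the two spaces, with $y_k'z_k=\rho_k$ and $y_k'z_j=0$ for $j\ne k$. Collect their first $m$ vectors in $Y$ and $Z$. The positive definite forms $\langle Ya,Ya\rangle_{A_1}$ and $\langle Za,Za\rangle_{A_2}$ on $\mathbb R^m$ have a common orthogonal basis $a_1,\ldots,a_m$. By Lemma 1, the vectors $Ya_j$ and $Za_j$ are positive multiples of corresponding rotated columns, and $\phi(Ya_j,Za_j)\ge\rho_m$.

Conversely, obtain $A_1$ from Lemma 3 with the basis $y_r,\ldots,y_1$. Then $r-m+1$ columns of any $A_1T_1$ have congruence at most $\rho_m+r\delta$ with every vector in the second space. □

## Schematic Summary of the Rotation Procedure

The construction in Theorem 1 does not require knowledge of the widths. For a chosen level $c>0$, it proceeds as follows.

Step 1. $W:=A'B$ (with columns $w_l$), $C:=A'A$, $Z:=I_r$.

Step 2. Choose an unassigned $l$ with $w_l'Z(Z'CZ)^{-1}Z'w_l\ge c^2$. If there is none, go to Step 6.

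Step 3. For $0\le\alpha\le1$, define $t(\alpha):=Z\big((1-\alpha)Z'CZ+\alpha I\big)^{-1}Z'w_l$.

Step 4. If $\phi(At(1),b_l)\ge c$, take $\alpha:=1$. Otherwise, solve $\phi(At(\alpha),b_l)=c$.

Step 5. $t_l:=t(\alpha)/\|t(\alpha)\|$. Replace $Z$ by an orthonormal basis of the part of its column space orthogonal to $t_l$, and go to Step 2.

Step 6. Use the columns of $Z$ as the unassigned columns of $T$, reflecting those with a negative congruence.

The equation in Step 4 has a solution by continuity, since $\alpha=0$ gives a congruence of at least $c$. To see that this ridge regression yields the vector of Lemma 2, scale $t(\alpha)$ such that $w_l't=1$. It then minimizes $(1-\alpha)t'Ct+\alpha t't$ under this constraint, within the column space of $Z$. For $\alpha=1$ nothing more is needed. For $0<\alpha<1$ it has $t'Ct=c^{-2}$, so no competitor with $t'Ct\le c^{-2}$ can have a smaller $t't$. For $\alpha=0$ the set $K$ is a single point.

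The lower bound in (11) is obtained by using $c^2=a_k$ when $Z$ has $k$ columns, and going to Step 6 once $a_k\le0$.

## Comparison With Procrustes Rotation

Procrustes rotation has no guarantee like (11). Let $B'B=I$ and $A=B(\mathbf{11}'+\delta I)$ with $\delta>0$. Because $W=A'B$ is positive definite, the Procrustes rotation is $T=I$. Every congruence then equals $(1+\delta)(r+2\delta+\delta^2)^{-1/2}$, so $\mathrm f(I)\to\sqrt r$ as $\delta\to0$.

The majorization algorithm does not leave this start. At $T=I$, the matrix $U$ in Equation 23 of Kiers and Groenen (1996) is a positive combination of $C-\rho I$, $-I$, and $-W$, where $\rho$ is the largest eigenvalue of $C$. It is therefore negative definite, and the update returns $I$. When the algorithm is instead started at the rotation of Theorem 2, its monotonicity ensures a value of at least $.46(r-1)$.

The chance levels can differ by a factor of the same order. Take $A$ from Lemma 3 and $B$ from Theorem 3. The Procrustes rotation maximizes $\sum_k\delta^k\sum_lt_{kl}v_k'b_l$, so its first row tends to $v_1'B/\|B'v_1\|$ as $\delta\to0$. With probability one, its congruences then tend to $|v_1'b_l|$, which has expectation $\gamma_1/\gamma_n$. Table 1 gives values computed from these formulas. They show that chance norms for Procrustes rotation can be much too low for congruence rotation.

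TABLE 1

Expected Mean Congruence With a Uniformly Oriented Random Target

| $n\times r$ | Procrustes rotation ($A$ from Lemma 3, $\delta\to0$) | Congruence rotation (lower bound for every $A$) | Oblique rotation |
|---|---|---|---|
| 10×3 | .259 | .394 | .517 |
| 20×6 | .181 | .378 | .532 |
| 40×10 | .127 | .339 | .491 |

## Discussion

Unequal importances can lower the attainable congruences only to a definite level. For the $m$-th largest congruence, this level is a Kolmogorov width when the target is fixed, and the cosine of a principal angle when both matrices are rotated. The lower bounds hold for all loading matrices of full column rank. The matrices showing that they are sharp have extremely unequal singular values, so well conditioned matrices may allow considerably more.

One constant has not been determined. For a fixed orthonormal target spanning $\mathcal S$, (11) places the guaranteed mean congruence for large $r$ between .46 and $\frac23$. We conjecture that $\frac23$ is correct, but have no proof. The argument for Theorem 3 does not apply, because the columns of a fixed target, taken in random order, are drawn without replacement. The next column is then no longer independent of the subspace that remains.

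## Appendix

*The upper bound in (10).* For each $j\ge0$ with $2^j\le r$, let $N_j$ be the orthogonal complement in $\mathcal S$ of a subspace attaining $d_{2^j}$. Then $\dim N_j=2^j-1$, so the nested spaces $M_j=N_0+\cdots+N_j$ have $\dim M_j\le2^{j+1}-2$. Choose the basis in Lemma 3 such that each $M_j$ is spanned by its last $\dim M_j$ vectors.

Given $m\le r$, take $j$ with $2^{j+1}-1\le m\le2^{j+2}-2$. The span of the last $m-1$ basis vectors contains $N_j$, so $U_{r-m+1}$ is orthogonal to $N_j$. Hence

$$
\max_l\|P_{U_{r-m+1}}b_l\|\le d_{2^j}\le d_{\lceil m/4\rceil}.
$$

Summing (6) gives $\mathrm f(T)\le4\sum_md_m+r^2\delta$ for every $T$, and $\delta$ is arbitrary.

*The upper bound in (11).* Apply Lemma 3 to the Fourier basis, in the order given in the proof of the Corollary. Then $\|P_{U_k}b_l\|^2=k/r$ for odd $k$, and hence $\|P_{U_k}b_l\|^2\le\min(k+1,r)/r$ for all $k$. Therefore

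$$
\mathrm f_*\le2+\sum_{i=2}^{r-1}(i/r)^{1/2}\le2+\tfrac23r .
$$

*The bound (17).* Identify the $s$-dimensional subspace with $\mathbb R^s$, and put $\mu_k=\gamma_k/\gamma_s$ and $\eta=(2\log r)^{1/2}/\gamma_s$. Fix $\delta\in(0,1)$. Draw $p$ independent, uniformly oriented systems of $r$ orthonormal vectors. Let $\mathrm h_i$ be the function (8) for the spans of the initial vectors of the $i$-th system, with $s$ in place of $n$.

By rotational invariance and Lemma 5, $\mathrm E\,\mathrm h_i(z)\le\eta$ for every fixed unit vector $z$. Each $\mathrm h_i$ is bounded and 1-Lipschitz. The law of large numbers, applied on a finite $\delta$-net of the sphere, shows that for all sufficiently large $p$ the systems can be chosen such that

$$
\frac1p\sum_{i=1}^p\mathrm h_i(z)\le\eta+2\delta\qquad\text{for all unit vectors }z. \tag{18}
$$

Construct $A_i$ from the $i$-th system as in Lemma 3. Consider any rotations $T_i$, with corresponding permutations $k_i(\cdot)$, and choose unit vectors $z_l$ with $\bar u_l'z_l=\|\bar u_l\|$. By (6) and (18),

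$$
\|\bar u_l\|\le\frac1p\sum_i\mu_{k_i(l)}+\eta+(r+2)\delta .
$$

Because each $k_i(\cdot)$ is a permutation, Jensen's inequality and (7) give

$$
\frac1r\sum_l\Big(\frac1p\sum_i\mu_{k_i(l)}\Big)^2\le\frac1r\sum_k\mu_k^2\le\frac{r+1}{2\gamma_s^2}.
$$

The triangle inequality now yields

$$
G^{1/2}\le\frac{(\frac{r+1}2)^{1/2}+(2\log r)^{1/2}}{\gamma_s}+(r+2)\delta .
$$

Finally, $\bar F\le G$ by (15), and $\gamma_s^2>s-\frac12$. Choosing $\delta$ small enough proves (17).
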